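# Minimax Rollout Designs under Decaying Spatial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global average treatment effect for $n$ well-separated units in a region of $\mathbb R^d$ of volume $O(n)$. Outcomes are bounded, interference from beyond distance $s$ is at most $\psi(s)$, and the expected share of units ever treated is at most $p<1$. Existing theory surveys outcomes once and obtains rates slower than $n^{-1/2}$. We allow repeated surveys during a rollout in which potential outcomes do not change. With three or more surveys, we prove that for every non-increasing $\psi$ the minimax root mean-squared error, over all designs and estimators, is of order
$$n^{-1/2}\Big(1+\sum_{1\le s\le n^{1/d}}s^{d/2-1}\psi(s)\Big).$$
The optimal design treats clusters of many sizes and then enlarges a random half of them. For $\psi(s)=\min\{1,s^{-\gamma}\}$, the root-$n$ rate is thus attainable exactly when $\gamma>d/2$. Two surveys attain it if $\gamma>d$. They cannot if $\gamma<d$, or if one of them is a baseline. A single three-survey design is rate-optimal for all $\gamma$ and loses at most a factor $\log n$ under weakly dependent shocks to outcomes. For $\gamma>d/2$, no shocks and a non-degenerate variance, we give a root-$n$ central limit theorem and a consistent variance estimator.

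## 1. Introduction

Let $Y_i(\mathbf z)$ be the outcome of unit $i$ when a population of $n$ units receives the treatment vector $\mathbf z\in\{0,1\}^n$. Someone who must decide whether to adopt a program everywhere needs the global average treatment effect
$$\theta_n=\frac1n\sum_i\tau_i,\qquad \tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0),$$
and must learn it from an experiment that treats only some units.

Leung [13] showed that this is possible when interference decays with distance, even if it never vanishes. The price is a trade-off. Small clusters leave bias from distant units, and large clusters leave few independent observations. If interference decays like $s^{-\gamma}$ in $\mathbb R^d$, the best compromise has error $n^{-\gamma/(2\gamma+d)}$ [5, 13]. In the plane this is about $n^{-1/3}$ for the slowest decay allowed in [13]. That paper closes by asking for ways to reduce the bias and to tune the design, and anticipates that these will need stronger restrictions on interference.

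We show that the trade-off can be removed with no further restriction on interference, provided the same units can be surveyed more than once and their potential outcomes are stable over the experiment. Repeated surveys are common, since programs are often phased in [15]. Large clusters are then needed only to measure long-range spillovers. These spillovers are small, so a few large clusters suffice if each is compared with *itself* before and after it grows.

We make three contributions, all for bounded outcomes, increasing-domain geometry and a fixed treatment budget $p<1$.

(1) *The minimax rate.* With three or more surveys and stable outcomes, we determine the minimax risk up to constants for every decay function $\psi$ (Theorem 2). The lower bound covers nonlinear estimators, any number of surveys, and designs that react to earlier outcomes. In the plane, root-$n$ estimation is possible if and only if $\sum_s\psi(s)<\infty$. This is weaker than the condition $\sum_s s\,\psi(s)<\infty$ maintained in [13].

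(2) *The number and timing of surveys.* A baseline followed by an endline does not improve on the known rate. Two surveys that are both taken during the rollout attain $n^{-1/2}$ if $\gamma>d$, but not if $\gamma<d$ (Theorem 3). Table 1 collects the rates.

(3) *Implementation and inference.* One design is optimal for all $\gamma$ at once, and weakly dependent shocks cost it at most a factor $\log n$ (Corollary 1). Without shocks and for $\gamma>d/2$, a variant gives asymptotically exact confidence intervals of length $O_p(n^{-1/2})$ in the finite population, when the variance is non-degenerate (Theorem 4).

**Table 1.** Minimax root mean-squared error for stable outcomes and $\psi(s)=\min\{1,s^{-\gamma}\}$.

| Decay | Baseline and endline | Any two surveys | Three or more surveys |
|---|---|---|---|
| $\gamma>d$ | $n^{-\gamma/(2\gamma+d)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\gamma=d$ | $n^{-1/3}$ | not determined | $n^{-1/2}$ |
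| $d/2<\gamma<d$ | $n^{-\gamma/(2\gamma+d)}$ | polynomially slower than with three | $n^{-1/2}$ |
| $\gamma=d/2$ | $n^{-1/4}$ | polynomially slower than with three | $n^{-1/2}\log n$ |
| $\gamma<d/2$ | $n^{-\gamma/(2\gamma+d)}$ | polynomially slower than with three | $n^{-\gamma/d}$ |

### 1.1 Related Literature

The interference model is that of Leung [12, 13]. Faridani and Niehaus [5] extend it to all $\gamma>0$ and show that $n^{-\gamma/(2\gamma+d)}$ is optimal over designs and linear estimators. Leung [14] treats other estimands and cluster shapes, and Faridani and Leung [4] treat place-based interventions. Minimax theory for known exposure mappings is developed in [8, 10]. These results concern one assignment and one survey. Our faster rates use more data and a stability assumption, so there is no conflict.

Our observation model comes from work on staggered rollouts. Yu et al. [20] exploit baseline outcomes under linear interference. Cortez et al. [2] and Cortez-Rodriguez et al. [3] extrapolate from several stages, assuming that outcomes are low-degree polynomials in the treatments of neighbors. Boyarsky et al. [1] use rollouts to select among outcome models. We impose no functional form, and every unit may affect every other.

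The telescoping sum behind our estimator, and the allocation of effort across its terms, are those of multilevel Monte Carlo [6, 7, 17]. A simulator can evaluate each term in a separate run. An experimenter must evaluate all terms in one population, where they interfere with each other, and the design has to make them cancel exactly nonetheless. Randomly placed clusters and priority rules for overlaps have precedents in [4, 9, 19].

### 1.2 Outline

Section 2 gives the model, design and estimator. Section 3 contains the rates, Section 4 covers inference, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Setup

Let $\mathcal N_n$ be a set of $n$ units with a metric $\rho$, and write $\mathcal N(i,s)=\{j\in\mathcal N_n:\rho(i,j)\le s\}$. Potential outcomes are non-random.

**Assumption 1** (Bounded Outcomes). $|Y_i(\mathbf z)|\le1$ for all $i$ and $\mathbf z$.

### 2.1 Spatial Interference

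**Assumption 2** (Increasing Domain). $\mathcal N_n\subset[0,R_n)^d$ with $R_n^d\le c_0n$, the metric $\rho$ is the sup metric, and distinct units are at distance at least $1$.

Enlarging $c_0$ if necessary, we take $R_n$ to be a power of two. A half-open cube of integer side $h$ contains at most $h^d$ units, and $|\mathcal N(i,s)|\le(2s+1)^d$.

**Assumption 3** (Interference). For a non-increasing $\psi:[0,\infty)\to[0,2]$, we have $|Y_i(\mathbf z)-Y_i(\mathbf z')|\le\psi(s)$ whenever $\mathbf z$ and $\mathbf z'$ agree on $\mathcal N(i,s)$.

Up to normalization these are the assumptions of [13], with $d$ arbitrary and the summability requirement on $\psi$ dropped. Let $\mathcal Y(\psi)$ be the set of populations satisfying Assumptions 1 and 3.

### 2.2 Surveys

A design with $T$ surveys draws $T$ assignment vectors $\mathbf D_t$ at random. Survey $t$ records
$$Y_{it}=Y_i(\mathbf D_t)+\varepsilon_{it}$$
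for every unit, where the shocks $\varepsilon_{it}$ are independent of the design. Thus outcomes respond to the current assignment only. We call outcomes *stable* if $\varepsilon\equiv0$.

Let $A$ be the set of units that are ever treated. We impose the budget
$$\mathbf E|A|\le pn,\qquad p\in(0,1)\text{ fixed}.$$
This excludes simply surveying the population under $\mathbf 0$ and then under $\mathbf 1$. For stable outcomes, define
$$\mathcal R_T(\psi)=\inf\ \sup_{Y\in\mathcal Y(\psi)}\|\hat\theta-\theta_n\|_2,$$
where the infimum is over all such designs and all estimators, and $\|X\|_2^2=\mathbf E[X^2]$. Let $\mathcal R_{\rm BE}(\psi)$ be the same quantity for baseline–endline designs, which have two surveys, the first under $\mathbf 0$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(d,p,c_0)$, and on $\gamma$ when it appears.

### 2.3 Design and Estimator

Choose radii $r_0\le\dots\le r_K$, intensities $\nu_0,\dots,\nu_K>0$, and partitions $\mathcal P_0,\dots,\mathcal P_K$ of $\mathcal N_n$, each refining the next. All cells may be singletons. Let $Q_k(i)$ be the cell of $\mathcal P_k$ containing $i$, and define the *patch*
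$$P_k(i)=\bigcup_{j\in Q_k(i)}\mathcal N(j,r_k).$$
Set $Q_{-1}(i)=Q_0(i)$ and $P_{-1}(i)=\varnothing$.

**Assumption 4** (Design). Independently for each unit $i$, level $k\in\{0,\dots,K\}$ and sign $\pm1$, place a Poisson$(\nu_k)$ number of *seeds*, using only the sign $+1$ at level $0$. A seed $a$ with location $i_a$, level $k_a$ and sign $s_a$ has *heights*
$$\kappa_1(a)=k_a-1,\qquad \kappa_2(a)=k_a-\mathbf 1\{s_a=-1\}.$$
Survey $0$ is taken under $\mathbf D_0=\mathbf 0$. For $t=1,2$, the assignment $\mathbf D_t$ treats $\bigcup_aP_{\kappa_t(a)}(i_a)$.

So every seed of level $k\ge1$ first receives a patch of height $k-1$, and the positive ones are then enlarged to height $k$. Treatment is never withdrawn. If $v_k\ge\max_i|P_k(i)|$, the budget holds as soon as
$$2\sum_k\nu_kv_k\le p.\tag{1}$$

Let $Q_a=Q_{k_a-1}(i_a)$. Let $\Delta_a$ be the average over $j\in Q_a$ of $Y_{j2}-Y_{j0}$ if $k_a=0$, and of $Y_{j2}-Y_{j1}$ otherwise. Our estimator is
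$$\hat\theta=\frac1n\sum_a\frac{s_a\Delta_a}{\nu_{k_a}}.\tag{2}$$

Level $0$ estimates the effect of being in a smallest patch, with the rest of the experiment as background. Level $k\ge1$ is a difference in differences that estimates the effect of enlarging a patch from height $k-1$ to height $k$. Adding a seed to a Poisson process leaves the law of the other seeds unchanged. Hence all levels have the same background, and their sum telescopes.

## 3. Rate-Optimal Designs

### 3.1 Rate of Convergence

Write $\bar g(Q)$ for the average of $g_j$ over $j\in Q$. Let $\psi_k=\psi(r_k)$ and $\psi_{-1}=2$. Measure the shocks by
$$\sigma_k^2=\max_t\frac1n\sum_i\mathbf E\big[\bar\varepsilon_t(Q_k(i))^2\big],\qquad \sigma_*=\big\|\bar\varepsilon_2(\mathcal N_n)-\bar\varepsilon_0(\mathcal N_n)\big\|_2 .$$

**Theorem 1.** *Under Assumptions 1, 3 and 4, on any finite metric space,*
$$\|\hat\theta-\theta_n\|_2\le\psi_K+\sigma_*+6\Big(\frac1n\sum_{k=0}^K\frac{\psi_{k-1}^2+\sigma_{k-1}^2}{\nu_k}\Big)^{1/2}.$$
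*If outcomes are stable, then $|\mathbf E[\hat\theta]-\theta_n|\le\psi_K$.*

The proof does not need to track dependence between outcomes. It rests on the fact that a single survey does not reveal which role a patch plays. For $t=1,2$, let $\mathcal G_t$ be generated by the numbers of seeds with $\kappa_t(a)=\kappa$ and $i_a\in Q$, for all $\kappa\ge0$ and $Q\in\mathcal P_\kappa$. Then $\mathbf D_t$ is $\mathcal G_t$-measurable.

**Lemma 1.** *For bounded $\mathcal G_t$-measurable variables $g_{j\kappa}$, let*
$$M_t(g)=\sum_{a:\,0\le\kappa_t(a)<K}\frac{s_a}{\nu_{k_a}}\,\bar g_{\kappa_t(a)}(Q_a).$$
*Then $\mathbf E[M_t(g)]=0$, and $\mathbf E[M_t(g)^2]$ is at most the expected sum of the squared summands.*

*Proof.* Given $\mathcal G_t$, the seeds are independent, and each is drawn from its class $(\kappa,Q)$ in proportion to intensity. It therefore suffices to show that each summand has conditional mean zero.

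For $t=1$, the class consists of seeds of level $\kappa+1$ with $Q_a=Q$, and the two signs are equally likely. For $t=2$, it consists of positive seeds of level $\kappa$ and negative seeds of level $\kappa+1$. The weights cancel the intensities, so the conditional mean is proportional to
$$\sum_{i\in Q}\bar g_\kappa(Q_{\kappa-1}(i))-|Q|\,\bar g_\kappa(Q)=0.\qquad\square$$

*Proof of Theorem 1.* First let $\varepsilon\equiv0$. Put $e_{jt}=Y_j(\mathbf D_t)-Y_j(\mathbf 1)$. Then $\Delta_a$ averages $\tau_j+e_{j2}$ at level $0$ and $e_{j2}-e_{j1}$ at the other levels. Hence
$$n\hat\theta=\sum_{a:\,k_a=0}\frac{\bar\tau(Q_a)}{\nu_0}+M_2(e_2)-M_1(e_1)+\sum_{a:\,\kappa_2(a)=K}\frac{\bar e_2(Q_a)}{\nu_K}.\tag{3}$$
If $\kappa_t(a)=\kappa\ge0$ and $j\in Q_a$, then $\mathbf D_t$ treats all of $\mathcal N(j,r_\kappa)$, so $|e_{jt}|\le\psi_\kappa$.

Let $U^2=n^{-1}\sum_k\psi_{k-1}^2/\nu_k$. The first term of (3) has mean $n\theta_n$ and variance at most $4n/\nu_0\le n^2U^2$. By Lemma 1, the next two terms have mean zero, and
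$$\mathbf E[M_1^2]\le n\sum_{\kappa<K}\frac{2\psi_\kappa^2}{\nu_{\kappa+1}}\le2n^2U^2,\qquad \mathbf E[M_2^2]\le n\sum_{\kappa<K}\psi_\kappa^2\Big(\frac1{\nu_\kappa}+\frac1{\nu_{\kappa+1}}\Big)\le2n^2U^2 .$$
The last term is bounded by $\psi_K/\nu_K$ times a Poisson$(n\nu_K)$ variable. So its mean is at most $n\psi_K$ in absolute value, and its norm is at most $n\psi_K+nU$. This gives the bias bound and $\|\hat\theta-\theta_n\|_2\le\psi_K+5U$.

Given the shocks, their contribution to (2) is a Poisson sum with mean $\bar\varepsilon_2(\mathcal N_n)-\bar\varepsilon_0(\mathcal N_n)$. Its expected conditional variance is at most $8U'^2$, where $U'^2=n^{-1}\sum_k\sigma_{k-1}^2/\nu_k$. Finally, $5U+\sqrt8\,U'\le6(U^2+U'^2)^{1/2}$. $\square$

Our main result shows that no other experiment does better.

**Theorem 2.** *Under Assumption 2, for stable outcomes, every $T\ge3$ and every non-increasing $\psi:[0,\infty)\to[0,2]$,*
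$$\mathcal R_T(\psi)\asymp\frac{\Psi_n}{\sqrt n},\qquad \Psi_n=1+\sum_{1\le s\le n^{1/d}}s^{d/2-1}\psi(s),$$
*with constants that do not depend on $\psi$ or $T$. The upper bound is attained by (2) under Assumption 4. The lower bound holds for every $T\ge1$, even if assignments may depend on earlier surveys.*

*Proof.* The lower bound is proved in Appendix A.2. For the upper bound, take $r_k=2^k$ and $K=\lfloor d^{-1}\log_2n\rfloor$. Let the cells be either singletons or the units in dyadic cubes of side $2^k$. In both cases we may take $v_k=3^d2^{kd}$. For any weights $\beta_k>0$, condition (1) holds with
$$\nu_k=\frac{p\,\beta_k}{2v_k\sum_{l\le K}\beta_l}.\tag{4}$$
Choose $\beta_k=\psi_{k-1}2^{kd/2}$, after lowering $K$ to the first $k$ with $\psi_k=0$ if there is one. Then $\sum_k\psi_{k-1}^2/\nu_k\asymp(\sum_k\beta_k)^2$.

Since $\psi$ is non-increasing, $\sum_{k\le K}\psi_k2^{kd/2}\lesssim\Psi_n$. Hence $\sum_k\beta_k\lesssim\Psi_n$ and $\psi_K\lesssim\Psi_n/\sqrt n$. Now apply Theorem 1. $\square$

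The radii $r_k=2^k$, the level $K=\lfloor d^{-1}\log_2n\rfloor$ and the intensities (4) will be called the *dyadic design with weights $\beta$*.

### 3.2 Design Examples

*Unknown decay.* For polynomial decay, the exponent need not be known.

**Corollary 1.** *Under Assumptions 1–4, use the dyadic design with cubical cells and*
$$\beta_k=(k+1)^{-2}+(K+1-k)^{-2}+(K+1)^{-1}.\tag{5}$$
*Suppose the shocks have mean zero and $\max_{i,t}\sum_j|\mathrm{Cov}(\varepsilon_{it},\varepsilon_{jt})|\le\sigma^2$. Then for every $\gamma>0$, $n\ge2$ and $\psi(s)=\min\{1,s^{-\gamma}\}$,*
$$\|\hat\theta-\theta_n\|_2\lesssim\mathcal R_3(\psi)+\sigma\frac{\log n}{\sqrt n}.$$

*Proof.* The weights have a bounded sum, so $\sum_k\psi_{k-1}^2/\nu_k\lesssim\sum_k2^{k(d-2\gamma)}/\beta_k$. This is $O(1)$ if $\gamma>d/2$, $O(n^{1-2\gamma/d})$ if $\gamma<d/2$, and $O(\log^2n)$ if $\gamma=d/2$, by the first, second and third terms of (5) respectively. In each case it is $O(\Psi_n^2)$.

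Next, $\mathbf E[\bar\varepsilon_t(Q)^2]\le\sigma^2/|Q|$ and $|\mathcal P_k|\lesssim n2^{-kd}$, so $\sigma_k^2\lesssim\sigma^22^{-kd}$. Thus $\sum_k\sigma_{k-1}^2/\nu_k\lesssim\sigma^2(K+1)^2$. Also $\sigma_*\le2\sigma/\sqrt n$. Apply Theorems 1 and 2. $\square$

*Common time effects.* If an unknown constant is also added to all outcomes in each survey, Corollary 1 holds with five surveys. To see this, sort the units by first coordinate. By Assumption 2, for large $n$, some hyperplane is at distance $\gtrsim n^{1/d}$ from both the first and the last third of the units. Carry out each expansion of treatment first on one side of it and then on the other, with a survey after each step.

At each step, the mean change in the far third estimates the change in the time effect, up to $O(n^{-\gamma/d})$ and an average of shocks. Subtract these estimates before computing (2). Their errors are multiplied by sums $\sum_as_a/(n\nu_{k_a})$, over level $0$ or over the other levels. These sums are independent of the shocks and have second moments $\lesssim1+\sum_k(n\nu_k)^{-1}\lesssim1$ under (5).

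*Networks.* The conclusion of [13] notes that many networks lack well-separated clusters. Theorem 1 does not need them. Take a graph of maximum degree $m\ge3$ with its path metric, stable outcomes, and $\psi(s)\le C\lambda^s$. Use singleton cells, $r_k=k$, $v_k\asymp(m-1)^k$, $\beta_k=\lambda^k(m-1)^{k/2}$ in (4), and $K$ large enough that $\lambda^K\le n^{-1/2}$. The error is $O(n^{-1/2})$ whenever $\lambda^2(m-1)<1$, including on expanders. We do not claim a matching lower bound for networks.

**Remark 1** (Hard budgets). For $\gamma>d/2$, the root-$n$ rate for stable outcomes also holds under $|A|\le pn$ almost surely. Take $\beta_k=(k+1)^{-2}$, halve the intensities, and lower $K$ so that $v_K\asymp n/\log^2n$. Then $\psi_K=o(n^{-1/2})$. By Chernoff's bound, $\sum_av_{k_a}>pn$ has probability at most $e^{-c\log^2n}$. On that event, treat no one and report $0$.

### 3.3 Number of Surveys

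**Theorem 3.** *Suppose Assumption 2 holds and outcomes are stable. Let $\psi(s)=\min\{1,s^{-\gamma}\}$ and $\alpha=\gamma/d$.*

*(a) $\mathcal R_{\rm BE}(\psi)\asymp n^{-\alpha/(1+2\alpha)}$. Moreover, $\sqrt n\,\mathcal R_{\rm BE}\to\infty$ for any fixed decay function that is positive everywhere.*

*(b) If $\gamma>d$, then $\mathcal R_2(\psi)\asymp n^{-1/2}$, and this is attained without ever withdrawing treatment.*

*(c) If $\gamma<d$, then $\mathcal R_2(\psi)\gtrsim n^{-\alpha(1+\alpha)/(1+\alpha+2\alpha^2)}$.*

*Proof.* See Appendices A.3 and A.4. $\square$

The exponent in (c) is strictly less than $\min\{\alpha,1/2\}$, so a third survey improves the rate polynomially for every $\gamma<d$. The obstruction with two surveys is as follows. Measuring a long-range spillover precisely requires a patch that is treated in both surveys, and the untreated outcomes in such a patch are never seen.

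### 3.4 Practical Recommendations

With three surveys, we suggest the weights (5) and cubical cells, which average out shocks. The cost of each survey's timing is easy to underestimate: a baseline and an endline alone leave the single-survey rate unchanged, so at least one survey should be taken partway through the rollout. Surveys should be far enough apart for outcomes to settle. The gains also require that changes in outcomes over time be small or weakly correlated across space, apart from common time effects. Otherwise Theorem 1 need not improve on [13].

## 4. Inference

In this section, outcomes are stable and we use the dyadic design with singleton cells and $\beta_k=(k+1)^{-2}$. We fix $\psi$ with
$$\sum_{k\ge0}(k+1)^22^{kd}\psi(2^k)^2<\infty.\tag{6}$$
This holds if $\psi(s)=O(s^{-\gamma})$ for some $\gamma>d/2$, and hence under the decay assumption of [13]. Let $V_n=n\mathrm{Var}(\hat\theta)$, which is bounded by Theorem 1.

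**Assumption 5** (Non-degeneracy). $\liminf_nV_n>0$.

### 4.1 Variance Estimator

Write $\hat\theta=n^{-1}\sum_iZ_i$, where $Z_i$ collects the seeds located at $i$. Partition space into dyadic cubes $C$ of side $h=h_n$, with $h\to\infty$ and $h^{4d}\le n$. Let $C(i)$ be the cube containing $i$.

The uncentered block estimator $n^{-1}\sum_C(\sum_{i\in C}Z_i)^2$ overstates $V_n$ by about $n^{-1}\sum_C(\sum_{i\in C}\tau_i)^2$. A term of this kind is why [13] needs a superpopulation to obtain exact inference. With a baseline, the term is itself a global average treatment effect, namely that of the observable outcome
$$\tilde Y_{it}=(Y_{it}-Y_{i0})\sum_{j\in C(i)}(Y_{jt}-Y_{j0}).$$
Let $\tilde\theta$ be (2) computed from $\tilde Y$, and set
$$\hat V=\frac1n\sum_C\Big(\sum_{i\in C}Z_i\Big)^2-\tilde\theta .$$

**Theorem 4.** *Under Assumptions 1–5 and (6), with stable outcomes and the design of this section,*
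$$\sqrt{n/V_n}\,(\hat\theta-\theta_n)\xrightarrow{d}N(0,1)\qquad\text{and}\qquad \hat V-V_n\xrightarrow{p}0 .$$

*Proof.* See Appendix A.5. $\square$

Thus $\hat\theta\pm1.96(\max\{\hat V,0\}/n)^{1/2}$ has asymptotic coverage of exactly 95 percent. Neither the design nor the interval uses knowledge of $\psi$.

## 5. Conclusion

The slow rates known for decaying spatial interference come from observing a single assignment. When potential outcomes are stable, three surveys attain the best rate that any number of surveys can. That rate is $n^{-1/2}$ exactly when $\sum_ss^{d/2-1}\psi(s)$ converges.

Three questions remain open. We have not determined the two-survey rate for $\gamma\le d$. We have not determined whether the factor $\log n$ under shocks is sharp. Finally, our distribution theory does not cover shocks.

## Appendix A. Proofs

### A.1 Blocks

Let $q=1-p$. In the lower bounds we may assume $n\ge8/q$, since the bound $\sqrt{q/n}$ of Step 1 in A.2 covers smaller $n$. Let $L$ be the largest integer with $2^L\le qn/8$.

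There is a surjection $f:[0,1]\to[0,1]^d$ with $\rho(f(x),f(y))\le C_d|x-y|^{1/d}$, for example a Hilbert curve [16]. Choose a preimage of $i/R_n$ for each unit $i$, and order the units by their preimages. For $k\le L$, cut this list into consecutive *$k$-blocks* of $2^k$ units, the last possibly incomplete. Let $B_k(i)$ be the $k$-block containing $i$. The blocks are nested.

Call a complete $k$-block *long* if its preimages span more than $8\cdot2^k/(qn)$. Call $i$ *regular* if none of $B_0(i),\dots,B_L(i)$ is long or incomplete. Maximal long blocks span disjoint subintervals of $[0,1]$, so they contain at most $qn/8$ units in total. Incomplete blocks contain fewer than $2^L$ units in total. Hence at most $qn/4$ units are irregular.

For regular $i$, we have $B_k(i)\subset\mathcal N(i,C_12^{k/d})$, where $C_1\ge1$ depends only on $(d,p,c_0)$. Define
$$I_{ik}(\mathbf z)=\mathbf 1\{i\text{ regular}\}\prod_{j\in B_k(i)}z_j,\qquad \phi_k=\psi(C_12^{k/d}).$$

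### A.2 Lower bound in Theorem 2

We bound the maximal mean-squared error from below by Bayes risks. For a design that reacts to outcomes, the budget is required to hold in every population, so it also holds on average over a prior.

*Step 1.* Let $Y_i(\mathbf z)=\zeta_iz_i$ with independent uniform signs $\zeta_i$. The signs outside $A$ are never observed, so the Bayes risk is at least $\mathbf E[n-|A|]/n^2\ge q/n$.

*Step 2.* Reset $\phi_{L+1}=0$, and let
$$b_k=\tfrac12(\phi_k-\phi_{k+1}),\qquad S=\sum_{k\le L}b_k2^{k/2}.$$
Summation by parts gives $S\ge\frac18\sum_{k\le L}\phi_k2^{k/2}$. The integers $s\in[C_12^{k/d},C_12^{(k+1)/d})$ contribute $O(\phi_k2^{k/2})$ to $\Psi_n$. For $k=L$ this range can be extended to $n^{1/d}$, because $2^L\asymp n$. Hence $\Psi_n\lesssim1+S$.

Put $x=qS/128$. If $x<1$, Step 1 suffices, so assume $x\ge1$. Let
$$y_k=x2^{k/2}/b_k\ge1,\qquad \mathcal K=\{k\le L:\ b_k>0,\ y_k\le n\}.$$
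For $k\notin\mathcal K$ we have $b_k2^{k/2}\le x2^k/n$, and these terms sum to at most $xq/4\le S/2$. Therefore
$$\sum_{k\in\mathcal K}b_k2^{k/2}\ge S/2.\tag{7}$$

For each $k\in\mathcal K$, cut the list of units into consecutive *groups* of $W_k=\lceil y_k\rceil$ units. There are at most $2n/W_k$ groups. Let $G_k(i)$ be the group containing $i$, draw independent uniform signs $\zeta_{k,G}$, and set
$$Y_i(\mathbf z)=\sum_{k\in\mathcal K}b_k\,\zeta_{k,G_k(i)}\,I_{ik}(\mathbf z).$$
Then $|Y_i|\le\phi_0/2\le1$. Changing treatments outside $\mathcal N(i,s)$ affects only the terms with $C_12^{k/d}>s$, and their amplitudes $b_k$ sum to at most $\psi(s)$. So $Y\in\mathcal Y(\psi)$.

*Step 3.* Call a group of level $k$ *exposed* if it contains a regular unit $i$ with $B_k(i)\subset A$. Fix the experimenter's randomization. By induction over the surveys, changing the signs of unexposed groups changes no observation and no assignment. Given the data and the exposed signs, the other signs are therefore still independent and uniform. If $g_G$ is the number of regular units in $G$, the Bayes risk is at least
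$$\frac1{n^2}\sum_{k\in\mathcal K}b_k^2\,\mathbf E\Big[\sum_{G\text{ unexposed}}g_G^2\Big].\tag{8}$$

Split $A$ into maximal runs of consecutive units, and let $N_k$ count the runs of length at least $2^k$. Then $\sum_k2^kN_k\le2|A|\le2n$. An exposed group of level $k$ meets one of these $N_k$ runs, and each run meets at most two groups that it does not contain. So the exposed groups contain at most $|A|+2N_kW_k$ units, and
$$\mathbf E\Big[\sum_{G\text{ unexposed}}g_G\Big]\ge\tfrac34qn-2W_k\mathbf E[N_k].$$
Using $g^2\ge2yg-y^2$ with $y=qW_k/4$, we obtain
$$\mathbf E\Big[\sum_{G\text{ unexposed}}g_G^2\Big]\ge\tfrac14q^2nW_k-qW_k^2\,\mathbf E[N_k].$$
Since $y_k\le W_k\le2y_k$, we have $b_k^2W_k\ge xb_k2^{k/2}$ and $b_k^2W_k^2\le4x^22^k$. By (7), the quantity (8) is at least
$$\frac1{n^2}\Big(\frac{q^2nxS}{8}-8qx^2n\Big)=\frac{q^3S^2}{2048\,n}.$$
Together with Step 1, this is $\gtrsim\Psi_n^2/n$. $\square$

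### A.3 Proof of Theorem 3(a) and (c)

Fix a two-survey design. Call a complete block a *hole* if it is fully treated in both surveys. For $k\le L$, let $\mathcal B$ be the set of complete $k$-blocks that are fully treated in at least one survey. For $B\in\mathcal B$, let $j(B)$ be the least $j\le k$ such that no $j$-block in $B$ is a hole. If $B$ itself is a hole, set $j(B)=k$.

**Lemma A.1.** *Let $b_0,\dots,b_k\ge0$ and $\delta>0$ be such that all populations*
$$Y_i^{\omega,\zeta}(\mathbf z)=\sum_{j\le k}b_j\,\zeta_{j,B_k(i)}\,I_{ij}(\mathbf z)+\omega\delta I_{ik}(\mathbf z),\qquad \omega\in\{0,1\},\quad |\zeta_{j,B}|\le1,$$
*lie in $\mathcal Y(\psi)$. If $\delta^2\,\mathbf E\big[\sum_{B\in\mathcal B}b_{j(B)}^{-2}\big]\le q/(4\pi^2)$, then every estimator has maximal mean-squared error at least $q^3\delta^2/512$.*

*Proof.* Let $\omega$ be uniform. Let the $\zeta_{j,B}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and write $F$ for their joint density. Condition on the assignments. Define a shift $u$ by $u_{j(B),B}=\delta/b_{j(B)}$ for $B\in\mathcal B$, with all other entries zero.

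For $i\in B\in\mathcal B$, the definition of $j(B)$ gives $I_{i,j(B)}(\mathbf D_t)=I_{ik}(\mathbf D_t)$ in both surveys. For all other $i$, $I_{ik}(\mathbf D_t)=0$. Hence $Y^{0,\zeta}$ and $Y^{1,\zeta-u}$ produce identical data. Their estimands differ by at least $\delta(1-q/4-|A|/n)$.

The derivative of $\cos(\pi x/2)$ has squared $L^2[-1,1]$ norm $\pi^2/4$. Squared Hellinger distance is subadditive over products, so $\int(\sqrt{F(\zeta)}-\sqrt{F(\zeta-u)})^2d\zeta\le\pi^2|u|^2/4$. The total variation distance between these densities is therefore at most $\pi|u|/2$.

By Markov's inequality, $|A|\le(1-q/2)n$ has probability at least $q/2$, and $\pi|u|>1$ has probability at most $q/4$. So with probability at least $q/4$, the estimands differ by at least $\delta q/4$ and $\int\min\{F(\zeta),F(\zeta-u)\}\,d\zeta\ge1/2$. On this event, pairing $(0,\zeta)$ with $(1,\zeta-u)$ shows that the conditional Bayes risk is at least $(\delta q/4)^2/8$. $\square$

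*Part (a).* A baseline–endline design has no holes, so $j(B)=0$ for all $B\in\mathcal B$. Apply Lemma A.1 with $b_0=1/2$, the other $b_j$ equal to zero, and
$$\delta=\min\Big\{\frac{\phi_k}4,\ \frac1{4\pi}\sqrt{q2^k/n}\Big\}.$$
For any decay function this gives $\mathcal R_{\rm BE}\gtrsim\min\{\phi_k,\sqrt{2^k/n}\}$ for all $k\le L$. Taking $2^k\asymp n^{1/(1+2\alpha)}$ gives the stated lower bound. Taking $k$ fixed but arbitrarily large gives the second claim.

For the upper bound, use Theorem 1 with $K=0$, singleton cells, $r_0=n^{1/(d+2\gamma)}$ and $\nu_0\asymp r_0^{-d}$. Survey $1$ is then not used.

*Part (c).* Let $\eta$ be the maximal root mean-squared error of a given design and estimator. By Theorem 2, $\eta\gtrsim\max\{n^{-\alpha},n^{-1/2}\}$.

Let $H_j$ be the number of $j$-blocks that are holes. Under the prior $Y_i(\mathbf z)=\zeta_{B_j(i)}(1-z_i)$ with independent uniform signs, the signs of holes are never observed. Hence
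$$\mathbf E[H_j]\le n^2\eta^24^{-j}.\tag{9}$$

Put $b_j=c_12^{-\alpha j}$. If $c_1$ is small enough, the populations of Lemma A.1 lie in $\mathcal Y(\psi)$ whenever $\delta\le b_k$. Let $\delta=C_2\eta$ with $q^3C_2^2>512$. If $\delta>b_0$, then $\eta\gtrsim1$ and we are done. Otherwise let $k\le L$ be the largest index with $b_k\ge\delta$. Then $2^{-k}\lesssim\eta^{1/\alpha}$, where for $k=L$ we use $\eta\gtrsim n^{-\alpha}$.

The conclusion of Lemma A.1 would contradict the choice of $C_2$, so its condition on the expected sum must fail. Fix an integer $J\ge0$. At most $n2^{-k}$ blocks have $j(B)\le J$. A block with $j(B)=j>J$ contains a hole of level $j-1$, so there are at most $H_{j-1}$ of them. With $w=n\eta^2\gtrsim1$, the bound (9) and $\alpha<1$ yield
$$1\lesssim\eta^2\Big(n2^{-k}2^{2\alpha J}+\sum_{j>J}2^{2\alpha j}\,\mathbf E[H_{j-1}]\Big)\lesssim w\,\eta^{1/\alpha}2^{2\alpha J}+w^22^{-2(1-\alpha)J}.$$
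Choose $2^J$ to be a sufficiently large constant multiple of $w^{1/(1-\alpha)}$, so that the last term can be absorbed on the left. Then $w^{(1+\alpha)/(1-\alpha)}\eta^{1/\alpha}\gtrsim1$, which rearranges to the claim. $\square$

### A.4 Proof of Theorem 3(b)

The lower bound is contained in Theorem 2. For the upper bound we use the Mecke formula [11, Chapter 4]. It states that the expectation of a sum over Poisson seeds is the intensity-weighted sum, over possible seeds, of the expected summand with that seed added to the configuration. The same holds for pairs of distinct seeds.

*Step 1: design and estimator.* Use singleton cells, $r_k=3^k$ and $\nu_k=c_2r_k^{-d-\gamma}$. Let $K\ge1$ be minimal with $r_{K-1}\ge n^{1/(2d)}$. Draw two independent families of seeds as in Assumption 4, called *treatment seeds* and *control seeds*.

In survey $t\in\{1,2\}$, a treatment seed has height $\kappa_t(a)$ and a control seed has height $\kappa_{3-t}(a)$. A seed of height $\kappa\ge0$ covers $\mathcal N(i_a,r_\kappa)$. A unit is treated if it is covered by a treatment seed at least as high as every control seed covering it. Treatment heights rise and control heights fall, so $\mathbf D_1\le\mathbf D_2$. The budget holds for small $c_2$.

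Let $m(k)=\max\{k-1,0\}$. Call a treatment seed of level $k$ at $i$ *clear* if, for every $l\ge m(k)$, no control seed of level $l$ lies within $2r_l$ of $i$. The probability $w_{ik}$ of this event is bounded away from zero, since $\sum_l\nu_lr_l^d\lesssim1$. Define
$$x_a=\frac{s_a\mathbf 1\{a\text{ clear}\}}{w_{i_ak_a}}\big(Y_{i_a2}-Y_{i_a1}\mathbf 1\{k_a\ge1\}\big),\qquad Z_i=\sum_{a:\,i_a=i}\frac{x_a}{\nu_{k_a}},$$
where the sum is over treatment seeds. We show that $n^{-1}\sum_iZ_i$ estimates $n^{-1}\sum_iY_i(\mathbf 1)$ with error $O(n^{-1/2})$. Interchanging the two families and the two surveys gives an estimator of $n^{-1}\sum_iY_i(\mathbf 0)$. The same proof applies to it, because only strict comparisons of heights are used.

Consider a clear seed of level $k\ge1$ at $i$. Control seeds of level at least $k-1$ do not reach $\mathcal N(i,r_{k-1})$, and the other control seeds are strictly lower than it. So that neighborhood is treated in both surveys. Hence, for seeds of every level and in every configuration,
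$$|x_a|\lesssim r_{k_a}^{-\gamma}.\tag{10}$$

*Step 2: bias.* By the Mecke formula, $\mathbf E[Z_i]$ is the signed sum over seeds $(i,k,\pm1)$ of the expected outcome difference, with that seed added and conditional on its being clear. The survey-1 terms cancel between the two signs of each level.

For $k<K$, the survey-2 term of $(i,k,+1)$ cancels that of $(i,k+1,-1)$. Indeed, both seeds have height $k$ in survey 2. Their clearance conditions differ only through control seeds of level $k-1$ within $2r_{k-1}$ of $i$. Such seeds cover only units in $\mathcal N(i,3r_{k-1})=\mathcal N(i,r_k)$, where the added seed is strictly higher. They therefore do not affect $\mathbf D_2$, which has the same conditional law in both cases.

Only the survey-2 term of $(i,K,+1)$ remains. It is within $\psi(r_{K-1})\le n^{-1/2}$ of $Y_i(\mathbf 1)$.

*Step 3: variance.* By (10) and $\gamma>d$,
$$\mathbf E|Z_i|\lesssim1,\qquad \mathbf E[Z_i^2]\lesssim\Big(\sum_kr_k^{-\gamma}\Big)^2+\sum_kr_k^{-2\gamma}/\nu_k\lesssim1 .$$
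Let $i\ne i'$ and $u=\rho(i,i')$. Define $x_a'$ and $Z_i'$ by deleting all seeds at distance at least $u/2$ from $i$, keeping the constants $w_{ik}$. Define $Z'_{i'}$ likewise. Then $Z_i'$ and $Z_{i'}'$ are independent, and (10) also holds for $x_a'$.

Add a seed $a$ of level $k$ at $i$ and a seed $a'$ of level $k'$ at $i'$. Suppose that no deleted seed of any level $l$ lies within $2r_l$ of $i$. Then deletion changes neither the clearance of $a$ nor the assignments on $\mathcal N(i,u/4)$. In that case $|x_a-x_a'|\lesssim\min\{r_k^{-\gamma},u^{-\gamma}\}$.

A Poisson seed violates this supposition with probability $\lesssim\sum_{r_l\ge u/4}\nu_lr_l^d\lesssim u^{-\gamma}$. The seed $a'$ violates it only if $2r_{k'}\ge u$. Thus
$$\mathbf E|x_a-x_a'|\lesssim\min\{r_k^{-\gamma},u^{-\gamma}\}+r_k^{-\gamma}\big(u^{-\gamma}+\mathbf 1\{2r_{k'}\ge u\}\big).$$
Multiply by $r_{k'}^{-\gamma}$, sum over $k$ and $k'$, and argue symmetrically for $i'$. The Mecke formula for pairs gives
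$$\mathbf E|Z_iZ_{i'}-Z_i'Z_{i'}'|\lesssim u^{-\gamma}(1+\log u).$$
Omitting $a'$ gives the same bound for $\mathbf E|Z_i-Z_i'|$. Hence $|\mathrm{Cov}(Z_i,Z_{i'})|\lesssim u^{-\gamma}(1+\log u)$. By Assumption 2 and $\gamma>d$, the sum of this over $i'$ is bounded. Therefore $\mathrm{Var}(n^{-1}\sum_iZ_i)\lesssim1/n$. $\square$

### A.5 Proof of Theorem 4

Here constants may also depend on $\psi$. We have $\nu_k^{-1}\asymp(k+1)^22^{kd}$. By (6), $\psi_K(\sqrt n+\nu_K^{-1/2})\to0$, so the bias is $o(n^{-1/2})$. Put $X_i=Z_i-\tau_i$.

*Step 1: local approximation.* Fix $\ell\ge1$ and take $n$ large enough that $K>\ell$. Let $\mathbf D_t^{i,\ell}$ treat every unit outside $\mathcal N(i,2^\ell)$ and, inside it, the units covered in survey $t$ by patches of height at most $\ell$. Let $e_{it}^\ell=Y_i(\mathbf D_t^{i,\ell})-Y_i(\mathbf 1)$, which is $\mathcal G_t$-measurable. With $N_i^0$ the number of level-$0$ seeds at $i$, define
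$$X_i^\ell=\Big(\frac{N_i^0}{\nu_0}-1\Big)\tau_i+\sum_{t=1,2}(-1)^t\sum_{a:\ i_a=i,\ 0\le\kappa_t(a)<\ell}\frac{s_a\,e^\ell_{it}}{\nu_{k_a}} .$$
By Lemma 1, $X_i^\ell$ has mean zero. It depends only on seeds within $2^{\ell+1}$ of $i$. For fixed $\ell$, its fourth moment is bounded uniformly in $i$ and $n$.

Let $c_i$ be constants. As in (3), $\sum_ic_i(X_i-X_i^\ell)$ is the sum of $M_2(g)$, $-M_1(g)$ and a term from height $K$, where in survey $t$
$$g_{i\kappa}=c_i\big(e_{it}-e^\ell_{it}\mathbf 1\{\kappa<\ell\}\big).$$
The term from height $K$ has norm at most $\psi_K(\sqrt n+\nu_K^{-1/2})(\sum_ic_i^2)^{1/2}$.

If there is a seed of height $\kappa$ at $i$, then $|g_{i\kappa}|\le|c_i|\psi_\kappa$. If $\kappa<\ell$, then also $|g_{i\kappa}|\le|c_i|\psi_\ell$, unless a patch of height above $\ell$ meets $\mathcal N(i,2^\ell)$. That event has probability $\lesssim\sum_{k>\ell}\beta_k\lesssim1/\ell$ and is independent of the seeds of height $\kappa$. Lemma 1 therefore gives, uniformly in $(c_i)$,
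$$\mathbf E\Big[\Big(\sum_ic_i(X_i-X_i^\ell)\Big)^2\Big]\le(\eta_\ell+o(1))\sum_ic_i^2,\tag{11}$$
where
$$\eta_\ell=C\sum_{\kappa\ge0}(\kappa+1)^22^{\kappa d}\big(\psi_{\max\{\kappa,\ell\}}^2+\psi_\kappa^2/\ell\big).$$
By (6) and dominated convergence, $\eta_\ell\to0$ as $\ell\to\infty$. Taking $\ell=1$ in (11) also shows that $\mathbf E[(\sum_ic_iX_i)^2]\lesssim\sum_ic_i^2$.

*Step 2: normality.* Let $V_{n\ell}=\mathrm{Var}(n^{-1/2}\sum_iX_i^\ell)$. By (11), $|V_{n\ell}^{1/2}-V_n^{1/2}|\le\eta_\ell^{1/2}+o(1)$. So for large $\ell$, $V_{n\ell}$ is bounded away from zero.

The $X_i^\ell$ are centered, have bounded fourth moments, and have a dependency graph of bounded degree. For such variables, with variance of order $n$, the standardized sum is within Wasserstein distance $O(n^{-1/2})$ of $N(0,1)$ [18, Theorem 3.6]. Use (11) with $c_i=n^{-1/2}$, and let $n\to\infty$ and then $\ell\to\infty$. This proves the first claim.

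*Step 3: the variance estimator.* Let a subscript $C$ denote summation over the units in a cube. Then
$$\hat V=\frac1n\sum_CX_C^2+\frac2n\sum_i\tau_{C(i)}X_i+\Big(\frac1n\sum_C\tau_C^2-\tilde\theta\Big).\tag{12}$$
Since $|\tau_C|\le2h^d$, the middle term is $O_p(h^d/\sqrt n)=o_p(1)$ by Step 1.

For the last term, the potential outcomes of $\tilde Y$ have global average treatment effect $n^{-1}\sum_C\tau_C^2$. After division by $4h^d$, they lie in $\mathcal Y(\tilde\psi)$, where $\tilde\psi(s)=2$ for $s<2h$ and $\tilde\psi(s)=\psi(s/2)$ otherwise. By Theorem 1 and (6), the last term is $O_p(h^{3d/2}n^{-1/2}\log h)=o_p(1)$.

For the first term, fix $\ell$. The mean of $n^{-1}\sum_C(X_C^\ell)^2$ differs from $V_{n\ell}$ only through covariances across cubes. Only $O(n/h)$ units lie within $2^{\ell+2}$ of the boundary of their cube, so the difference is $O(1/h)$. For large $n$, only adjacent cubes are dependent, so the variance is $O(n^{-2}\sum_C|C|^4)=O(h^{3d}/n)$. Hence $n^{-1}\sum_C(X_C^\ell)^2-V_{n\ell}\xrightarrow{p}0$.

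Finally, applying (11) to the indicator of each cube gives
$$\mathbf E\Big[\frac1n\sum_C(X_C-X_C^\ell)^2\Big]\le\eta_\ell+o(1).$$
Use the triangle inequality in $\ell^2$ over cubes, and let $n\to\infty$ and then $\ell\to\infty$. The first term of (12) is then $V_n+o_p(1)$. $\square$
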